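# Can one hear a planted submatrix? What the full spectrum of a Laplacian reveals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Kunisky found the signal strength $\beta_*(\sigma)$ at which a nonlinear Laplacian $Y+\operatorname{diag}(\sigma(Y\mathbf 1))$ of a Gaussian matrix with a planted submatrix acquires an outlier eigenvalue. We ask what the remaining eigenvalues reveal, and show that they reveal only the degrees $Y\mathbf 1$. Below the threshold, deleting the rank-one signal while keeping the degrees changes the joint law of all eigenvalues by $o(1)$ in total variation. This holds for bounded nonlinearities satisfying an edge condition. It also holds for every nonzero linear $\sigma$, including the ordinary Laplacian, at every fixed signal strength. Thus no function of the Laplacian spectrum reliably detects a submatrix of size $C\sqrt n$, for any constant $C$, although the top eigenvalue of $Y$ does so once $C>1$. For injective $\sigma$ we compute the optimal error of eigenvalue tests exactly. Below the threshold it does not depend on $\sigma$, and at the threshold it jumps to zero.

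## 1 Introduction

A spectral test forms a matrix from the data and examines its eigenvalues. Such tests are usually analyzed by locating an outlier. This leaves open whether a better function of the same eigenvalues could detect weaker signals. We settle that question for Laplacian matrices in the following model.

**Definition 1.1 (Planted submatrix).** Let $k=k(n)$ satisfy $k/\sqrt n\to\kappa\in[0,\infty)$ and, for some $\alpha\in(0,1/2)$ and all large $n$, $k\ge n^\alpha$. Let $S\subset[n]$ be a uniformly random $k$-subset and put $x=\mathbf 1_S/\sqrt k$. Under $\mathbb P_\beta$, for fixed $\beta\ge0$, we observe
$$\hat Y=\beta xx^\top+\hat W,$$
where $\hat W$ is an independent GOE matrix with off-diagonal variance $1/n$. The *degree vector* is $g=\hat Y\mathbf 1$.

This is the Sparse Biased PCA model of [MK25] with a flat signal. The choice $k=\beta\sqrt n$ gives the *Gaussian Planted Submatrix* model, in which $Y=\sqrt n\,\hat Y$ has a hidden $k\times k$ block of mean 1. The *error* of a test between $\mathbb P_0$ and $\mathbb P_\beta$ is the sum of its two error probabilities. *Strong detection* means that the error tends to zero.

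### 1.1 Summary of contributions

We first show that, below the outlier threshold, the signal affects a Laplacian spectrum only through the degrees (Theorem 1.4). From this we obtain the exact optimal error of eigenvalue tests (Theorem 1.5). We also show that revealing the degrees along with the spectrum does not lower the threshold for strong detection (Theorem 1.6).

The thresholds of [MK25] are therefore optimal for the matrices in question. Moreover, their nonlinearity cannot be replaced by a nonzero linear function, however the eigenvalues are then processed.

### 1.2 Laplacians and their thresholds

**Definition 1.2 (Compressed $\sigma$-Laplacian [MK25]).** Let the columns of $V\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Set
$$\tilde L=V^\top\big(\hat Y+\operatorname{diag}(\sigma(g))\big)V.$$

As observed in [MK25], this decomposes as
$$\tilde L=W+A(g)+\beta yy^\top,\qquad A(g)=V^\top\operatorname{diag}(\sigma(g))V,\qquad y=V^\top x. \tag{1}$$
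Here $W=V^\top\hat WV$ is a GOE matrix of dimension $n-1$ and variance $1/n$, independent of $(g,S)$.

Throughout, $\zeta$ is a standard Gaussian with density $\varphi$ and distribution function $\Phi$. We write $\nu$ for the law of $\sigma(\zeta)$, and $m(u)=\mathbb E|u-\sigma(\zeta)|^{-2}\in(0,\infty]$.

**Assumption 1.** One of the following holds.

- **(L)** $\sigma(u)=cu$ with $c\neq0$. In this case we set $\beta_*(\sigma)=\infty$.
- **(B)** $\sigma$ is nonconstant, non-decreasing, bounded and Lipschitz, and $m(a_\pm)>1$, where $a_-=\inf\sigma$ and $a_+=\sup\sigma$. In this case let $\theta>a_+$ solve $m(\theta)=1$, and let $\beta_*(\sigma)$ be the unique solution of
$$\beta\,\mathbb E\frac1{\theta-\sigma(\zeta+\beta)}=1.$$

The condition $m(a_+)>1$ says exactly that $\theta$ exists, and $m(a_-)>1$ is its mirror image. Both hold if $\sigma$ is constant on each side of a compact interval, as for the Z-shaped nonlinearities of [MK25]. For $a\tanh(bu)$ they hold exactly when $4a^2<1+2e^{2b^2}+e^{8b^2}$.

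**Theorem 1.3 ([MK25]).** *Under (B), $\lambda_1(\tilde L)$ converges to the right edge of $\mu_{\rm sc}\boxplus\nu$ if $\beta\le\beta_*(\sigma)$, and to a strictly larger limit if $\beta>\beta_*(\sigma)$.*

### 1.3 Characterization of eigenvalue tests

Let $\mathrm{err}_n(\sigma,\beta)$ be the least error of a test that sees only the vector of eigenvalues $\lambda(\tilde L)$.

**Prior work: $\sigma=0$.** For $\beta<1$, the eigenvalues of $\hat Y$ do not allow strong detection [MRZ15]. Their optimal error tends to
$$2\Phi\Big(-\tfrac12\sqrt{-\tfrac12\log(1-\beta^2)}\Big)$$
by [JO20]. The rank-one term is thus partly visible at every $\beta>0$, and the error decreases continuously to zero at the threshold.

**Our contribution: nonconstant $\sigma$.** Laplacians behave differently. We assume Assumption 1 from now on.

**Theorem 1.4 (The rank-one term can be deleted).** *If $0<\beta<\beta_*(\sigma)$, then under $\mathbb P_\beta$,*
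$$d_{\rm TV}\big(\operatorname{Law}\lambda(\tilde L),\ \operatorname{Law}\lambda(\tilde L-\beta yy^\top)\big)\to0.$$

**Theorem 1.5 (Optimal error).** *Let $J=\kappa^2(e^{\beta^2}-1-\beta^2/2)$. The optimal error of tests based on $g$ tends to $2\Phi(-\sqrt J/2)$. If $\sigma$ is injective, then*
$$\mathrm{err}_n(\sigma,\beta)\to\begin{cases}2\Phi(-\sqrt J/2)&\text{if }\beta<\beta_*(\sigma),\\ 0&\text{if }\beta>\beta_*(\sigma).\end{cases}$$
*Without injectivity, the second case is unchanged and the first holds as a lower bound on the limit inferior.*

When $k=o(\sqrt n)$ we have $J=0$, and the transition is all-or-nothing. Below $\beta_*(\sigma)$, no eigenvalue test asymptotically beats a coin flip.

**Theorem 1.6 (Spectrum and degrees together).** *If $\kappa>0$ and $\beta<\beta_*(\sigma)$, the law of $(g,\lambda(\tilde L))$ under $\mathbb P_\beta$ is contiguous to its law under $\mathbb P_0$. In particular, no function of this pair achieves strong detection.*

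Theorem 1.4 itself does not extend to the pair, since $\operatorname{Tr}\tilde L-\operatorname{Tr}A(g)$ is asymptotically $\mathcal N(\beta,2)$.

### 1.4 Example: the ordinary Laplacian

The ordinary Laplacian $\operatorname{diag}(Y\mathbf 1)-Y$ corresponds, up to scaling, to $\sigma(u)=-u$. It annihilates $\mathbf 1$, so compression only removes its trivial eigenvalue.

**Corollary 1.7.** *In the Gaussian Planted Submatrix model with $k=\beta\sqrt n$, for every fixed $\beta>0$, the optimal error of tests based on the spectrum of the ordinary Laplacian tends to*
$$2\Phi\Big(-\tfrac\beta2\sqrt{e^{\beta^2}-1-\beta^2/2}\Big)>0.$$
*Strong detection remains impossible if the degrees are also given.*

The scale is sharp: when $k/\sqrt n\to\infty$, the trace $\sum_{i\ne j}Y_{ij}$ achieves strong detection.

### 1.5 Proof techniques

For deterministic symmetric matrices, define
$$\mathrm d(X,X')=d_{\rm TV}\big(\operatorname{Law}\lambda(X+W),\ \operatorname{Law}\lambda(X'+W)\big).$$
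All three theorems rest on the following lemma, which trades the rank-one term for a very small change in the degrees.

**Lemma 1.8 (Exchange).** *Let $0<\beta<\beta_*(\sigma)$ and $\epsilon>0$. There are bounded smooth functions $\tau,\chi$ with bounded derivatives such that*
$$g_i'=g_i+\frac{\tau(g_i)}n+\mathbb 1\{i\in S\}\frac{\chi(g_i)}k$$
*satisfies $\limsup_n\mathbb E_\beta\,\mathrm d\big(A(g)+\beta yy^\top,\ A(g')\big)\le\epsilon$.*

The main tool is a smoothing estimate: an eigenvalue test, averaged over GOE noise, responds in nearly the same way to moving nearby eigenvalues. A displacement of Euclidean norm $O(n^{-1/2})$ may therefore be replaced by its local average. This produces $\tau$.

Under (L), the obstacle is the Gaussian tails, where eigenvalues are far apart and interlacing is too weak. We show that each planted eigenvalue in the tails moves by a predictable amount. This produces $\chi$.

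Under (B), the obstacle is that $A(g)+\beta yy^\top$ can have an eigenvalue outside the range of $\sigma$, where no change of degrees can place one. We show that the response of a test is nearly an analytic function of the eigenvalue moved. The response to that eigenvalue is then determined by the responses in the bulk.

### 1.6 Related work

**Limits of eigenvalue tests.** The results of [OMH13, MRZ15, PWBM18, JO20] concern orthogonally invariant null models. Ma and Kunisky [MK25] consider the spectrum of $\hat Y$ and the degree vector separately. Chen and Li [CL26] rule out eigenvalue tests against a GOE null from low-degree bounds, and note that their theorem does not cover transformed matrices. We know of no earlier lower bound for arbitrary tests of a Laplacian spectrum in these models.

**Nontrivial bulks.** For covariance matrices with a known bulk, Dobriban [Dob17] shows that linear spectral statistics have power against subcritical spikes. With an i.i.d. diagonal added to a Wigner matrix, such statistics fluctuate on the scale $\sqrt n$ [JL20], which masks a rank-one term. Theorem 1.4 extends this masking to all statistics of a Laplacian spectrum.

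**Random Laplacians.** The limiting spectrum of the ordinary Laplacian was found in [BDJ06]. Its local and extreme eigenvalues are studied in [HL20, CLO+22], which also use compression.

**Borrowed ideas.** The quadratic form in Lemma 2.1 is familiar from the homogenization of Dyson Brownian motion [BEYY16], and the Hessian formula behind it is classical [LS01]. Splitting the noise and using its last part for smoothing appears in [CL26]. Lemma 3.4 uses the second moment method of [MRZ15, PWBM18]. Section 4.2 matches second moments as in [Jan95].

## 2 Preliminaries

### 2.1 Notation

Eigenvalues are listed in decreasing order, $v_i(X)$ are the corresponding eigenvectors, and $\|\cdot\|_F$ is the Frobenius norm. Constants may depend on $\sigma$, $\beta$ and the sequence $k(n)$, and $n$ is always large.

Since $\hat W\mathbf 1\sim\mathcal N(0,I+\mathbf 1\mathbf 1^\top/n)$, we may write $g=z+t\mathbf 1/\sqrt n$. Given $S$, the variables $z_i\sim\mathcal N(\beta\mathbb 1\{i\in S\},1)$ and $t\sim\mathcal N(0,1)$ are independent.

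### 2.2 Random matrix theory

For a measurable $[0,1]$-valued function $F$ of the spectrum and $s>0$, put
$$\Psi_s(X)=\mathbb EF(\lambda(X+\sqrt s\,W)).$$

**Lemma 2.1 (Smoothing).** *If $X=\sum_i\lambda_iv_iv_i^\top$, then $\nabla\Psi_s(X)=\sum_i\gamma_iv_iv_i^\top$, where $\gamma$ depends on $X$ only through $\lambda$, and $\|\gamma\|^2\le n/s$. For any family of disjoint nonempty index sets $I$, with $\bar\gamma_I$ the mean of $\gamma$ on $I$,*
$$\sum_I\sum_{i\in I}(\gamma_i-\bar\gamma_I)^2\le\frac{n^2}{s^2}\max_I\frac{\operatorname{diam}\{\lambda_i:i\in I\}^2}{|I|}. \tag{2}$$
*In particular, $\mathrm d(X,X')\le\sqrt n\,\|X-X'\|_F$.*

*Proof.* In Frobenius-orthonormal coordinates, $\sqrt s\,W$ has independent entries of variance $2s/n$. Bessel's inequality for Hermite polynomials of degrees one and two gives
$$\frac{2s}n\|\nabla\Psi_s\|_F^2+\frac12\Big(\frac{2s}n\Big)^2\|\nabla^2\Psi_s\|_{\rm HS}^2\le1.$$
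For orthogonal $O$ we have $\nabla\Psi_s(OXO^\top)=O\nabla\Psi_s(X)O^\top$. This gives the form of the gradient, with $\gamma_i=\gamma_j$ when $\lambda_i=\lambda_j$.

When $\lambda_i\neq\lambda_j$, differentiate this identity along a rotation in the plane of $v_i,v_j$. We find that $v_iv_j^\top+v_jv_i^\top$ is an eigenvector of the Hessian with eigenvalue $(\gamma_i-\gamma_j)/(\lambda_i-\lambda_j)$. The squares of these ratios therefore sum to at most $n^2/s^2$. Now use
$$\sum_{i\in I}(\gamma_i-\bar\gamma_I)^2=|I|^{-1}\sum_{i<j\in I}(\gamma_i-\gamma_j)^2.\qquad\square$$

**Proposition 2.2 (Compression).** *Let $D=\operatorname{diag}(\sigma(g))$, $A=A(g)$ and $M_j=\frac1n\operatorname{Tr}D^j$. Then $\operatorname{Tr}A^j-\operatorname{Tr}D^j$ is a universal polynomial in $M_1,\dots,M_j$. Also $\|VAV^\top-D\|_F=O_{\mathbb P}(1)$, and $y^\top A^jy\to\mathbb E\,\sigma(\zeta+\beta)^j$ in probability.*

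*Proof.* Expand $VV^\top=I-\mathbf 1\mathbf 1^\top/n$ and apply the law of large numbers. In $y^\top A^jy$, every term other than $x^\top D^jx$ contains a factor $x^\top D^i\mathbf 1/\sqrt n=O_{\mathbb P}(\sqrt{k/n})$. $\square$

### 2.3 Free probability

In this subsection assume (B) and $\beta<\beta_*(\sigma)$. By continuity, we can fix $T\in(0,1)$ and $\mathcal U=[u_-,u_+]$ with $u_-<a_-<a_+<u_+$ such that
$$Tm(u_\pm)>1,\qquad\beta\,\mathbb E\frac1{u_+-\sigma(\zeta+\beta)}<1. \tag{3}$$
For each $u\in\mathcal U$,
$$T\int_{a<u}\frac{d\nu(a)}{(u-a)^2}>1\quad\text{or}\quad T\int_{a>u}\frac{d\nu(a)}{(u-a)^2}>1. \tag{4}$$
Indeed, if $u$ is a value of $\sigma$, the Lipschitz property makes one of the integrals infinite. Otherwise $\nu$ lies on one side of $u$, and (4) follows from (3).

Let $\mu_T$ be the free convolution of $\nu$ with the semicircle law of variance $T$. Write $G$ for Stieltjes transforms and set $\omega(w)=w-TG_{\mu_T}(w)$. By [Bia97], $\omega$ is a homeomorphism from the closed upper half-plane onto $\{w:\operatorname{Im}w\ge0,\ Tm(w)\le1\}$. Its inverse is $H(w)=w+TG_\nu(w)$, and $\mu_T$ has density $\operatorname{Im}\omega/(\pi T)$.

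The real points with $Tm>1$ form an interval $(\theta_-,\theta_+)\supset\mathcal U$, and $H'(\theta_\pm)=0\ne H''(\theta_\pm)$. Hence $\mu_T$ has support $[e_-,e_+]$, where $e_\pm=H(\theta_\pm)$. Its density is positive inside and vanishes like a square root at both ends. The range of $\omega$ has positive distance from $\mathcal U$, so
$$K_u(\cdot)=\frac T{|\omega(\cdot)-u|^2}\in L^2(\mu_T)$$
is a real-analytic function of $u$ in a neighborhood of $\mathcal U$.

**Proposition 2.3.** *Let $X_n$ be deterministic, with spectrum in $\mathcal U$ and empirical spectral distribution tending to $\nu$. Let $M=X_n+\sqrt T\,W$.*

1. *Fix $\delta>0$ and an interval $I$. Except with exponentially small probability, $M$ has at least $n\mu_T(I)/2$ eigenvalues in $I$ and none farther than $\delta$ from $[e_-,e_+]$.*
2. *If $e$ is a unit eigenvector of $X_n$ with eigenvalue tending to $u$, then $\sum_i\langle v_i(M),e\rangle^2\delta_{\lambda_i(M)}\to K_u\,d\mu_T$ weakly in probability.*

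*Proof.* The empirical spectral distribution of $M$ tends to $\mu_T$ [Pas72]. For a standard Gaussian vector $Z$, the Sudakov–Fernique inequality gives
$$\mathbb E\lambda_1(M)\le\mathbb E\max_{\|v\|=1}\big(v^\top X_nv+2\sqrt{T/n}\,\langle Z,v\rangle\big)\le\theta_++\frac Tn\operatorname{Tr}(\theta_+-X_n)^{-1}\to e_+.$$
The lower edge is symmetric, and Gaussian concentration gives the first claim. For the second, the Schur complement formula gives $e^\top(w-M)^{-1}e\to1/(\omega(w)-u)$ for nonreal $w$. Apply Stieltjes inversion. $\square$

## 3 General random matrix analysis

### 3.1 Stieltjes transforms in the Gaussian tails

In Sections 3.1–3.3 assume (L). Divide by $|c|$, subtract a multiple of the identity, and replace $z$ by $-z$ if $c<0$. The matrix $A(g)+\beta yy^\top$ becomes
$$X=V^\top\big(\operatorname{diag}(z)+bxx^\top\big)V,\qquad b=\beta/|c|,$$
where $z_i$ has mean $\mu=\pm\beta$ on $S$ and mean zero elsewhere. We condition on $S$.

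The function $h_\mu(u)=\mathrm{p.v.}\,\mathbb E(u-\mu-\zeta)^{-1}$ is smooth, has bounded derivatives, and is asymptotic to $1/u$ at infinity. Fix a smooth $\chi$ with bounded derivatives, bounded between two positive constants, such that
$$1/\chi(u)=1/b-h_\mu(u)\qquad\text{for large }|u|.$$
We compare $X$ with
$$X^*=V^\top\operatorname{diag}(z^*)V,\qquad z_i^*=z_i+\mathbb 1\{i\in S\}\chi(z_i)/k.$$

Consider $|u|\le2\sqrt{\log n}$. Put $\eta=\alpha/50$ and $\delta=\varphi(u)^\eta$, so that $\delta\ge n^{-\alpha/10}$. We write $P\lesssim Q$ for $P\le Ce^{C|u|}Q$, with $C$ independent of $n$ and $u$. Within distance 1 of $u$, the densities of all $z_i$ and $z_i^*$ are $\lesssim\varphi(u)$.

**Lemma 3.1 (One close point).** *Let $Z_1,\dots,Z_N$ be independent $\mathcal N(\mu,1)$ variables, with $\mu$ fixed and $N\ge n^\alpha$. Let $U$ be the summand of largest modulus in $p=\sum_i\frac1{N(u-Z_i)}$. There is $R_0$ such that, for $R_0\le|u|\le2\sqrt{\log n}$ and $|a|\ge1/(2|u|)$,*
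$$\mathbb P\big(|p-h_\mu(u)-U|>\delta\big)\lesssim\delta\varphi(u),\qquad\mathbb P\big(|U-a|\le2\delta\big)\lesssim\delta\varphi(u).$$

*Proof.* Call $Z_i$ *near* if $|u-Z_i|<1/(N\delta^2)$. This radius is at most $\delta^8$. Two near points occur with probability $\lesssim\varphi(u)^2/\delta^4\le\delta\varphi(u)$.

The sum over the other points has independent terms bounded by $\delta^2$, and mean $h_\mu(u)+O(\delta^8)$. Its variance is $\lesssim\delta^2\varphi(u)+1/N$, hence at most $\delta^3$ when $R_0$ is large. By Bernstein's inequality, it lies within $\delta/2$ of $h_\mu(u)$ except with probability $2e^{-1/(C\delta)}$.

If exactly one point is near, this sum equals $p-U$. If none is near, it equals $p$, and $|U|\le\delta^2$. This proves the first bound.

The second event forces some $Z_i$ into an interval of length $O(u^2\delta/N)$ within distance 1 of $u$. A union bound finishes the proof. $\square$

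### 3.2 Matching the eigenvalues

Let $\xi(u)=\#\{i:\lambda_i(X)>u\}-\#\{i:\lambda_i(X^*)>u\}$.

**Lemma 3.2.** *For $|u|\le2\sqrt{\log n}$, we have $\mathbb E\,\xi(u)^4\lesssim\varphi(u)^{1+\eta}$.*

*Proof.* For generic $u$, adding $bxx^\top$ to a matrix $M$ raises its number of eigenvalues above $u$ by $\mathbb 1\{bx^\top(u-M)^{-1}x>1\}$. Compression lowers that number by $\mathbb 1\{\mathbf 1^\top(u-M)^{-1}\mathbf 1<0\}$. Set $\ell=k/(n-k)$ and
$$p=\frac1k\sum_{i\in S}\frac1{u-z_i},\qquad p^*=\frac1k\sum_{i\in S}\frac1{u-z_i^*},\qquad q=\frac1{n-k}\sum_{i\notin S}\frac1{u-z_i}.$$
With $N_u=\#\{i\in S:z_i\le u<z_i^*\}$, the Sherman–Morrison formula gives, almost surely,
$$\xi(u)=\mathbb 1\{bp>1\}-N_u-\mathbb 1\Big\{q+\frac{\ell p}{1-bp}<0\Big\}+\mathbb 1\{q+\ell p^*<0\}. \tag{5}$$

The variable $N_u$ is binomial with mean at most $C$ and also $\lesssim\varphi(u)$. This proves the claim for bounded $u$, and gives $\mathbb E[\xi(u)^4;N_u\ge2]\lesssim\varphi(u)^2$. It remains to show that $\mathbb P(\xi(u)\ne0)\lesssim\delta\varphi(u)$ for large $|u|$.

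Let $U_1$ and $U_0$ be the summands of largest modulus in $p$ and $q$. Each of the following fails with probability $\lesssim\delta\varphi(u)$:

1. $|p-h_\mu(u)-U_1|\le\delta$ and $|U_1-1/\chi(u)|>2\delta$.
2. $|q-h_0(u)-U_0|\le\delta$ and $|U_0+h_0(u)|>2\delta$.
3. At most one $z_i$ with $i\in S$ lies within $\|\chi\|_\infty/k$ of $u$.
4. $\ell|p^*|\le\delta$.

The first two follow from Lemma 3.1, and the third from a union bound. Failure of the fourth requires $|p^*|>n^{1/4}$. Some $z_i^*$ with $i\in S$ lies within $\delta/k$ of $u$ with probability $\lesssim\delta\varphi(u)$. The terms of $p^*$ at distances in $[\delta/k,1]$ have total expected modulus $\lesssim\varphi(u)\log n$, and those farther away contribute at most 1. Markov's inequality gives the required bound.

Suppose all four hold. Then $|q|>\delta$ and $|p-1/b|>\delta$. Since $\ell\le\delta^{10}$, we get $|\ell p/(1-bp)|\le\delta$. The last two indicators in (5) thus cancel.

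By item 1, $bp>1$ if and only if $U_1>1/\chi(u)$. By item 3, $N_u=\mathbb 1\{U_1>1/\chi(z_i)\}$, where $z_i$ is the planted point nearest $u$. Either inequality forces $|z_i-u|=O(1/k)$, in which case $|1/\chi(z_i)-1/\chi(u)|<\delta$. The two inequalities are therefore equivalent by item 1, and $\xi(u)=0$. $\square$

Write $\lambda_i^*=\lambda_i(X^*)$ and $\Delta_i=\lambda_i(X)-\lambda_i^*$.

**Lemma 3.3.** *There are events $\mathcal E_n$ of probability tending to 1 such that*
$$\limsup_n\ \mathbb E\Big[\mathbb 1_{\mathcal E_n}\,n\sum_{|\lambda_i^*|\ge R}\Delta_i^2\Big]$$
*is finite for $R=0$ and tends to zero as $R\to\infty$.*

*Proof.* Call the $z_j$ with $j\notin S$ *background points*. Let $\Lambda(u)$ be the supremum of
$$\frac{|I|}{1+\#\{\text{background points in }I\}}$$
over open intervals $I\ni u$ of length $|I|\le1$.

If $\Lambda(u)>2r$, then for some integer $1\le j\le1/r$, one of $(u-jr,u)$ and $(u,u+jr)$ contains fewer than $j$ background points. Each has expected count at least $jr\varrho$, where $\varrho=(n-k)\varphi(|u|+1)$. For $r\varrho\ge2$, the Chernoff bound gives $\mathbb P(\Lambda(u)>2r)\le2\sum_{j\ge1}e^{-jr\varrho/8}$. Hence $\|\Lambda(u)\|_{L^q}\lesssim1/(n\varphi(u))$ for each fixed $q$.

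For almost every $u$, exactly $|\xi(u)|$ indices $i$ have $u$ between $\lambda_i^*$ and $\lambda_i(X)$. Take one of them, say with $\lambda_i^*<u<\lambda_i(X)$. The eigenvalues of $X^*$ in $(\lambda_i^*,u]$ and those of $X$ in $(u,\lambda_i(X))$ number at most $|\xi(u)|-1$ together.

Background points are eigenvalues of both uncompressed matrices. By interlacing, at most $|\xi(u)|+1$ of them lie in $(\lambda_i^*,\lambda_i(X))$. Thus $\min(|\Delta_i|,1)\le3|\xi(u)|\Lambda(u)$, and
$$\sum_i|\Delta_i|\min(|\Delta_i|,1)\le3\int\xi(u)^2\Lambda(u)\,du. \tag{6}$$

Since $\xi$ is integer-valued, Hölder's inequality and Lemma 3.2 give, for large $q$ and $|u|\le2\sqrt{\log n}$,
$$n\,\mathbb E[\xi(u)^2\Lambda(u)]\le n\,(\mathbb E\xi(u)^4)^{1-1/q}\|\Lambda(u)\|_{L^q}\lesssim\varphi(u)^{\eta/2}.$$
This bound is integrable on $\mathbb R$.

With probability tending to 1, both spectra lie in $[-2\sqrt{\log n},2\sqrt{\log n}]$ and, by (6), $\max_i|\Delta_i|<1$. Let $\mathcal E_n$ be this event. On it, indices with $|\lambda_i^*|\ge R$ contribute to (6) only through $|u|\ge R-1$. $\square$

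### 3.3 Linear Laplacians: Proof of Lemma 1.8 under (L)

For a polynomial $f$, Taylor's formula and Lemma 3.3 give
$$\sum_if'(\lambda_i^*)\Delta_i=\operatorname{Tr}f(X)-\operatorname{Tr}f(X^*)+o_{\mathbb P}(1).$$
The right side has a deterministic limit. To see this, put $X_0=V^\top\operatorname{diag}(z)V$. The difference $\operatorname{Tr}f(X)-\operatorname{Tr}f(X_0)$ is a polynomial in the quantities $y^\top X_0^jy$, which converge by Proposition 2.2. The trace identity in that proposition also gives $\operatorname{Tr}f(X^*)-\operatorname{Tr}f(X_0)\to\mathbb E[(f'\chi)(\mu+\zeta)]$.

The empirical law of the $\lambda_i^*$ tends to $\mathcal N(0,1)$ with all moments, and $n\|\Delta\|^2$ is tight. By Cauchy–Schwarz, the limit above is a bounded functional of $f'\in L^2(\varphi)$. Let $\tau_0\in L^2(\varphi)$ represent it. Approximating indicators by polynomials in $L^2(\varphi)$, we obtain for every interval $I$
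$$\sum_{\lambda_i^*\in I}\Delta_i\to\int_I\tau_0\varphi\qquad\text{in probability}. \tag{7}$$

Choose $\tau\in C_c^\infty$ with $\|\tau-\tau_0\|_{L^2(\varphi)}\le\epsilon$, and put $r_i=\Delta_i-\tau(\lambda_i^*)/n$. Take $R$ beyond the support of $\tau$. Partition $[-R,R]$ into intervals $I$ of length $\rho$, and let $N_I$ count the $\lambda_i^*$ in $I$.

Consider the segment from $\operatorname{diag}(\lambda(X))$ to $\operatorname{diag}(\lambda(X)-r)$. With probability tending to 1, each group of coordinates $\{i:\lambda_i^*\in I\}$ has size at least $n\rho/C_R$ and diameter at most $2\rho$ along the whole segment. Apply Lemma 2.1 with $s=c^{-2}$, the rescaled noise level. For every test $F$ and every point of the segment,
$$|\langle\gamma,r\rangle|\le C\Big(n\sum_{|\lambda_i^*|>R}\Delta_i^2\Big)^{1/2}+C_R\sqrt{\rho n}\,\|r\|+C\Big(\sum_I\frac n{N_I}\Big(\sum_{\lambda_i^*\in I}r_i\Big)^2\Big)^{1/2}.$$

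By (7) and Cauchy–Schwarz, the last term has a limit at most $C\epsilon$. By Lemma 3.3, the first two are small in expectation on $\mathcal E_n$ if we take $R$ large and then $\rho$ small. Integrating along the segment and using orthogonal invariance gives
$$\limsup_n\ \mathbb E\,\mathrm d\big(|c|X,\ |c|(X^*+\tau(X^*)/n)\big)\le C\epsilon.$$

A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. Proposition 2.2 therefore gives $\|\tau(X^*)-V^\top\operatorname{diag}(\tau(z))V\|_F=O_{\mathbb P}(1)$. Shifting the arguments of $\tau$ and $\chi$ by $\pm t/\sqrt n$ changes the matrix by $O_{\mathbb P}((nk)^{-1/2})$ in Frobenius norm. By Lemma 2.1, both replacements cost $o_{\mathbb P}(1)$ in $\mathrm d$. Undoing the normalization and adjusting $\epsilon$ proves the lemma. $\square$

### 3.4 Hiding an eigenvector

In the rest of this section assume (B), with $T$ and $\mathcal U$ as in Section 2.3. Call a deterministic sequence $X_n$ *good* if it satisfies the hypotheses of Proposition 2.3 and, for every $\rho>0$,
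$$\sum_{\rho n\le i\le(1-\rho)n}\big(\lambda_i(X_n)-\lambda_{i+1}(X_n)\big)^2=O(1/n). \tag{8}$$

**Lemma 3.4.** *Let $X_n$ be good and $M=X_n+\sqrt T\,W$. For a unit eigenvector $e$ of $X_n$, put $w_i=\mathbb E[\langle v_i(M),e\rangle^2\mid\lambda(M)]$. Then $\mathbb E\|w\|\le C/\sqrt n$, uniformly in $e$.*

*Proof.* Let $u$ be the eigenvalue of $e$. By (4), after a reflection if necessary, there are consecutive eigenvalues $a_1\ge\dots\ge a_p$ of $X_n$, with indices in $[\rho n,(1-\rho)n]$, such that
$$a_1\le u-\rho,\qquad\frac Tn\sum_jh_j^2\ge1+\rho,\qquad\text{where }h_j=\frac1{u-a_j}.$$
A choice that works for one $u$ works nearby with a smaller $\rho$. By compactness, one $\rho>0$ serves all $u\in\mathcal U$.

Let $D=\operatorname{diag}(a_1,\dots,a_p)$, and define $v\in\mathbb R^p$ by $v_j^2=h_j/\sum_ih_i^2$. Since $\sum_jv_j^2h_j=1$, the top eigenvalue of $D+vv^\top$ is $u$. Its unit eigenvector $f$ has $f_j^2=h_j^3/\sum_ih_i^3\le C/n$.

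For $j\ge2$, the $j$th eigenvalue of $D+vv^\top$ lies in $[a_j,a_{j-1}]$. Lower it to $a_j$ by adding a matrix $E\preceq0$ with the same eigenvectors. Then $Ef=0$, and $\|E\|_F^2\le C/n$ by (8).

Append the unused eigenvalues of $X_n$ to $D$, and pad $v,f,E$ with zeros. With $B=vv^\top+E$, the pair $(X_n,e)$ is orthogonally equivalent to $(D+B,f)$.

Let $\Sigma$ be a diagonal matrix of independent uniform signs. Since $\Sigma D\Sigma=D$, we may replace $(M,e)$ by
$$\big(D+\Sigma B\Sigma+\sqrt T\,W,\ \Sigma f\big).$$
Let $\mathcal L_\Sigma$ be the density of this matrix, given $\Sigma$, relative to the law $\mathbb Q$ of $D+\sqrt T\,W$. Let $\Sigma'$ be an independent copy of $\Sigma$. Jensen's inequality, Bayes' rule and Cauchy–Schwarz give
$$\begin{aligned}(\mathbb E\|w\|)^2&\le\big(\mathbb E\,\|\mathbb E[\Sigma ff^\top\Sigma\mid M]\|_F\big)^2=\big(\mathbb E_{\mathbb Q}\|\mathbb E_\Sigma[\mathcal L_\Sigma\,\Sigma ff^\top\Sigma]\|_F\big)^2\\&\le\mathbb E\Big[\langle\Sigma f,\Sigma'f\rangle^2\exp\Big(\frac n{2T}\langle\Sigma B\Sigma,\Sigma'B\Sigma'\rangle\Big)\Big].\end{aligned}$$

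Because $E\preceq0$, the inner product in the exponent is at most $\langle\Sigma v,\Sigma'v\rangle^2+\|E\|_F^2$. The sum $\langle\Sigma v,\Sigma'v\rangle$ is subgaussian with variance proxy
$$\sum_jv_j^4=\frac1{\sum_jh_j^2}\le\frac T{(1+\rho)n}.$$
The exponential is therefore bounded in $L^{1+\rho/2}$. By Khintchine's inequality, $\langle\Sigma f,\Sigma'f\rangle^2$ is $O(1/n)$ in every $L^q$. Hölder's inequality completes the proof. $\square$

### 3.5 Analyticity of the gradient

**Lemma 3.5.** *Let $X_n$ be good, and let $F_n$ be any sequence of tests. There are functions $\psi_n$ with $\|\psi_n\|_{L^2(\mu_T)}^2\le2/(1-T)$ such that $\Gamma_n(u)=\langle\psi_n,K_u\rangle_{L^2(\mu_T)}$ satisfies*
$$\|\nabla\Psi_1(X_n)-\Gamma_n(X_n)\|_{\rm op}\to0.$$

*Proof.* Both matrices are diagonal in an eigenbasis of $X_n$. Let $e$ be a vector of this basis, with eigenvalue $u$. Since $\Psi_1(X_n)=\mathbb E\Psi_{1-T}(M)$,
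$$e^\top\nabla\Psi_1(X_n)e=\mathbb E\langle\gamma,w\rangle.$$
Here $\gamma$ is the vector from Lemma 2.1 for $\Psi_{1-T}$ at $M$, and $w$ is as in Lemma 3.4.

Take a small $\rho$ dividing $e_+-e_-$, and partition $[e_--\rho/2,e_++\rho/2]$ into intervals $I$ of length $\rho$. The square-root edges give $\mu_T(I)\ge\rho^{3/2}/C$.

Let $\mathcal E$ be the event that these intervals contain all eigenvalues of $M$, with at least $n\mu_T(I)/2$ in each. Its complement is exponentially unlikely by Proposition 2.3. It contributes $o(1)$, since $|\langle\gamma,w\rangle|\le C\sqrt n$.

On $\mathcal E$, inequality (2) shows that $\gamma$ is within $C\rho^{1/4}\sqrt n$ of the vector of its block means $\bar\gamma_I$. Moreover, $\sum_I\bar\gamma_I^2\mu_T(I)\le2/(1-T)$. Lemma 3.4 and Proposition 2.3 now give
$$e^\top\nabla\Psi_1(X_n)e=\sum_I\mathbb E[\bar\gamma_I\mathbb 1_{\mathcal E}]\int_IK_u\,d\mu_T+O(\rho^{1/4})+o(1).$$
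The errors are uniform in $e$, by passing to subsequences along which $u$ converges. Set $\psi_n=\sum_I\mathbb E[\bar\gamma_I\mathbb 1_{\mathcal E}]\mathbb 1_I$, which does not depend on $e$, and let $\rho\to0$ slowly. $\square$

### 3.6 Bounded nonlinearities: Proof of Lemma 1.8 under (B)

**Choice of $\tau$.** Let $s\in[0,1]$. By Proposition 2.2, the spectral measure of $y$ for $A(g)+s\beta yy^\top$ converges in probability to a measure $\pi_s$, whose moments are polynomials in $s$. By (3) and the secular equation, these matrices have spectra in a fixed compact subinterval of the interior of $\mathcal U$, with probability tending to 1. Define elements of $L^2(\mu_T)$ by
$$K^{(s)}=\beta\int K_u\,d\pi_s(u),\qquad\mathcal R\tau=\mathbb E\big[\sigma'(\zeta)\tau(\zeta)K_{\sigma(\zeta)}\big]\quad(\tau\in C_c^\infty).$$

The closure of the range of $\mathcal R$ contains $K_u$ for every $u\in\mathcal U$. Indeed, suppose $\psi$ is orthogonal to this range, and put $\Gamma(u)=\langle\psi,K_u\rangle$. Then $(\Gamma\circ\sigma)\sigma'=0$ almost everywhere. Integrating shows that $\Gamma$ vanishes on $(a_-,a_+)$. By analyticity it vanishes on $\mathcal U$.

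Since $K^{(s)}$ is continuous in $s$, we can choose $\tau_s\in C_c^\infty$, piecewise constant in $s$, with $\|K^{(s)}-\mathcal R\tau_s\|\le\epsilon$ for all $s$. Take $\tau=\int_0^1\tau_s\,ds$ and $\chi=0$.

**Interpolation.** Put
$$E_s=\frac1nV^\top\operatorname{diag}\big((\sigma'\tau_s)(g)\big)V,\qquad X_s=A(g)+s\beta yy^\top+\int_s^1E_r\,dr.$$
Then $X_1=A(g)+\beta yy^\top$. Almost everywhere differentiability of $\sigma$ and dominated convergence give $n\,\mathbb E\|X_0-A(g')\|_F^2\to0$. It therefore suffices to bound $\mathrm d(X_0,X_1)$.

With probability tending to 1, all $X_s$ have spectrum in $\mathcal U$. In probability and uniformly in $s$, their empirical spectral distributions tend to $\nu$. In the same sense, Proposition 2.2 gives, for each polynomial $f$,
$$y^\top f(X_s)y\to\int f\,d\pi_s,\qquad\operatorname{Tr}\big(f(X_s)E_s\big)\to\mathbb E\big[f(\sigma(\zeta))\sigma'(\zeta)\tau_s(\zeta)\big]. \tag{9}$$

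We next check (8). For $u,u'\in[-R,R]$, the probability that no $z_i$ lies between them is at most $e^{-n|u-u'|/C_R}$. Integrating in $u,u'$ shows that the squared spacings of $z$ in $[-R,R]$ have expected sum $O(1/n)$.

The monotone Lipschitz map $\sigma$ preserves this bound. Compression and the rank-one term each produce interlacing eigenvalues, and the remaining term of $X_s$ has norm $O(1/n)$. So $n$ times the supremum over $s$ of each sum in (8) is tight.

Only countably many such conditions are needed. After discarding events of arbitrarily small limiting probability, we may thus treat $(g,S)$ as a deterministic sequence for which (9) holds and $X_{s_n}$ is good for every choice of $s_n$.

The derivative $\dot X_s=\beta yy^\top-E_s$ has bounded trace norm. The functions $\Gamma_n$ of Lemma 3.5 lie in a fixed compact subset of $C(\mathcal U)$, so (9) holds uniformly for them. Uniformly in $s$ and in the test $F$, we obtain
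$$\frac d{ds}\Psi_1(X_s)=\big\langle\psi_n,\ K^{(s)}-\mathcal R\tau_s\big\rangle+o(1).$$
Hence $\mathrm d(X_0,X_1)\le\epsilon\sqrt{2/(1-T)}+o(1)$. Adjusting $\epsilon$ proves the lemma. $\square$

## 4 Statistical consequences

### 4.1 Deleting the rank-one term: Proof of Theorem 1.4

Suppose $\psi$ and $\psi'$ are bounded and $h$ is small. By change of variables and Gaussian integration by parts, the relative entropy of $\zeta+h\psi(\zeta)$ with respect to $\zeta$ is
$$\mathbb E\big[h\psi'(\zeta)-\log(1+h\psi'(\zeta))+h^2\psi(\zeta)^2/2\big]=O(h^2).$$
Given $(S,t)$, the coordinates of $g$ are independent Gaussians of variance 1. The conditional relative entropy of $g'$ with respect to $g$ is thus $O(n\cdot n^{-2}+k\cdot k^{-2})$, which tends to zero.

By Pinsker's inequality, the laws of $\lambda(W+A(g'))$ and $\lambda(W+A(g))$ are at distance $o(1)$. By (1) and Lemma 1.8, the first is within $\epsilon+o(1)$ of the law of $\lambda(\tilde L)$. Let $\epsilon\to0$. $\square$

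### 4.2 The optimal error: Proof of Theorem 1.5

The case $\beta>\beta_*(\sigma)$ follows from Theorem 1.3.

**The degree experiment.** Let $\mathcal L_S$ be the likelihood ratio of $g$ given $S$, and let $\mathcal L=\mathbb E_S\mathcal L_S$. The inverse covariance of $g$ is $I-\mathbf 1\mathbf 1^\top/(2n)$, so
$$\mathbb E_0[\mathcal L_S\mathcal L_{S'}]=\exp\big(\beta^2|S\cap S'|-\beta^2k^2/(2n)\big). \tag{10}$$
For independent $S,S'$, the overlap tends to a Poisson variable of mean $\kappa^2$, with all exponential moments bounded. Hence $\mathbb E_0\mathcal L^2\to e^J$.

Let $f$ have at most exponential growth and $\mathbb Ef(\zeta)=0$. Put $Z_f=n^{-1/2}\sum_if(g_i)$. The central limit theorem, applied conditionally on $t$, gives
$$Z_f\Rightarrow\mathcal N(0,v_f)\ \text{ under }\mathbb P_0,\qquad Z_f\Rightarrow\mathcal N\big(\kappa\,\mathbb Ef(\zeta+\beta),\,v_f\big)\ \text{ under }\mathbb P_\beta, \tag{11}$$
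where $v_f=\mathbb Ef(\zeta)^2+(\mathbb E\zeta f(\zeta))^2$. For $f_0(u)=e^{\beta u-\beta^2/2}-1-\beta u/2$, the two limits of $\kappa Z_{f_0}$ are $\mathcal N(0,J)$ and $\mathcal N(J,J)$.

By uniform integrability, any subsequential null limit $(\mathcal L_\infty,Z)$ of $(\mathcal L,\kappa Z_{f_0})$ satisfies $\mathbb E[\mathcal L_\infty\mid Z]=e^{Z-J/2}$. This conditional mean has second moment $e^J$, while $\mathbb E\mathcal L_\infty^2\le e^J$. So $\mathcal L_\infty=e^{Z-J/2}$. The optimal error $\mathbb E_0\min(1,\mathcal L)$ therefore tends to $2\Phi(-\sqrt J/2)$.

**The spectrum is no better.** Let $\beta<\beta_*(\sigma)$. By Theorem 1.4, we may replace $\tilde L$ by $W+A(g)$ under both hypotheses. A test of its spectrum is then a randomized test of $g$, which proves the lower bound.

**The spectrum is no worse.** Conditionally on $g$, Wick's formula and the Gaussian Poincaré inequality give
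$$\frac1n\operatorname{Tr}(W+A(g))^j=M_j+Q_j(M_1,\dots,M_{j-1})+O_{\mathbb P}\big((\log n)^j/n\big),$$
with $M_j$ as in Proposition 2.2 and universal polynomials $Q_j$. This system is triangular, so the spectrum determines each $M_j$ up to $o_{\mathbb P}(n^{-1/2})$. It thus determines $Z_f$ up to $o_{\mathbb P}(1)$ whenever $f$ is a centered polynomial in $\sigma$.

If $\sigma$ is injective, such $f$ approximate $f_0$ in $L^2(\varphi)$. The parameters in (11) are continuous in that norm. Thresholding the estimate of $Z_f$ gives a limiting error arbitrarily close to $2\Phi(-\sqrt J/2)$. $\square$

### 4.3 Revealing the degrees: Proof of Theorem 1.6

Fix $\epsilon>0$. By Lemma 1.8, the planted law of $(g,\lambda(\tilde L))$ is within $\epsilon+o(1)$ of the law of $(g,\lambda(W+A(g')))$. Since $\epsilon$ is arbitrary, it suffices to show that the planted law of $(g,W+A(g'))$ is contiguous to the null law of $(g,W+A(g))$.

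Write $B_S=A(g')-A(g)=V^\top\operatorname{diag}(d^S)V$, where $|d_i^S|\le C(1/n+\mathbb 1\{i\in S\}/k)$. Since $\kappa>0$,
$$\langle B_S,B_{S'}\rangle=\Big(1-\frac2n\Big)\sum_id_i^Sd_i^{S'}+\frac1{n^2}\sum_id_i^S\sum_id_i^{S'}\le\frac{C(1+|S\cap S'|)}n.$$
By (10), the second moment of the likelihood ratio is
$$\mathbb E_{S,S'}\mathbb E_0\Big[\mathcal L_S\mathcal L_{S'}\exp\Big(\frac n2\langle B_S,B_{S'}\rangle\Big)\Big]\le C\,\mathbb E\,e^{C|S\cap S'|}=O(1).$$
Contiguity follows by Cauchy–Schwarz. $\square$

## 5 Generalizations and future directions

**Remaining cases.** We have not treated the critical value $\beta=\beta_*(\sigma)$, or bounded $\sigma$ with $m(a_+)\le1$ or $m(a_-)\le1$. Apart from the ordinary Laplacian, our results concern the compressed matrix, as do those of [MK25]. Gaussian noise is essential to Lemma 2.1, so the corresponding statements for Planted Clique would need another argument.

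**Growing signals.** For $k=o(\sqrt n)$, the ordinary Laplacian spectrum has no asymptotic power at any fixed $\beta$. It would be interesting to know whether it continues to match the degree vector as $\beta$ grows to order $\sqrt{\log n}$.

**Several spectra.** One may also observe the spectra of finitely many Laplacians of the same matrix. Can they jointly achieve strong detection when none does alone? The exchange lemma does not answer this, because the change of degrees it produces depends on $\sigma$.

## References

- [BDJ06] W. Bryc, A. Dembo, T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Ann. Probab.*, 2006.
- [BEYY16] P. Bourgade, L. Erdős, H.-T. Yau, J. Yin. Fixed energy universality for generalized Wigner matrices. *Comm. Pure Appl. Math.*, 2016.
- [Bia97] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 1997.
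- [CL26] X. Chen, S. Li. Low-degree hardness rules out eigenvalue tests but not eigenvector tests. arXiv:2611.34728.
- [CLO+22] A. Campbell, K. Luh, S. O'Rourke, S. Arenas-Velilla, V. Pérez-Abreu. Extreme eigenvalues of Laplacian random matrices with Gaussian entries. arXiv:2211.17175.
- [Dob17] E. Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.*, 2017.
- [HL20] J. Huang, B. Landon. Spectral statistics of sparse Erdős–Rényi graph Laplacians. *Ann. Inst. Henri Poincaré Probab. Stat.*, 2020.
- [Jan95] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*, 1995.
- [JL20] H. C. Ji, J. O. Lee. Gaussian fluctuations for linear spectral statistics of deformed Wigner matrices. *Random Matrices Theory Appl.*, 2020.
- [JO20] I. M. Johnstone, A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.*, 2020.
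- [LS01] A. S. Lewis, H. S. Sendov. Twice differentiable spectral functions. *SIAM J. Matrix Anal. Appl.*, 2001.
- [MK25] Y. Ma, D. Kunisky. Nonlinear Laplacians: Tunable principal component analysis under directional prior information. arXiv:2505.12528.
- [MRZ15] A. Montanari, D. Reichman, O. Zeitouni. On the limitation of spectral methods: From the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. *NeurIPS*, 2015.
- [OMH13] A. Onatski, M. J. Moreira, M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.
- [Pas72] L. A. Pastur. On the spectrum of random matrices. *Theoret. Math. Phys.*, 1972.
- [PWBM18] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.
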